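# *Bias on a Budget*: The Optimal Bias–Variance Trade-off for Evaluating Calibration Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how small the bias of an estimator of the expected calibration error (ECE) can be. For $L$ classes, $n$ samples and $\beta$-Hölder smoothness, Zhang, Kailkhura and Han (2020) state a bias of order $n^{-\beta/(\beta+L)}$ for a kernel estimator. We determine the optimal bias at every level of variance, from the parametric level upward. With $d=L-1$, the least worst-case bias at variance $e^v/n$ is of order $v^{-1}(v/n)^{\beta/(2\beta+d)}$ for $v$ between a constant and $n$, and of order $1/n$ afterwards. In particular, a consistent estimator can have bias $O(1/n)$ for every smoothness and every number of classes, and this is optimal. We then remove all assumptions on the distribution of the predictions. A second term $(nv)^{-\beta/d}$ appears, and the least possible bias becomes $n^{-2\beta/d}$ for $\beta<d/2$ and $n^{-1+o(1)}$ for $\beta\ge d/2$.

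## 1 Introduction

Probabilistic classifiers inform decisions whose cost depends on whether the reported probabilities are right. Neural networks are often miscalibrated (Guo et al., 2017), and the usual measure of this defect is the ECE (Naeini et al., 2015). Standard estimates of the ECE are biased (Kumar et al., 2019; Roelofs et al., 2022), and averaging repeated evaluations does not remove the bias.

Zhang et al. (2020) proposed a kernel density estimator (KDE) of the ECE. Their Theorem 4.1 states that it is consistent, with bias $O(n^{-\beta/(\beta+L)})$. Popordanoska et al. (2022) introduced Dirichlet kernels and a debiasing scheme for kernel ratios. For binary problems with a Lipschitz calibration function, Futami and Fujisawa (2024) bound the error of binning by $O(n^{-1/3})$, and Wang (2026) reports a lower bound with this exponent, up to logarithms. Optimal rates are also known for testing calibration (Lee et al., 2023). Nearly parametric rates are possible if the classifier itself is first perturbed (Ciosek et al., 2026).

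The ECE is an $L_1$ norm, and the closest theory concerns that norm in one-dimensional Gaussian white noise. Lepski et al. (1999) obtained the risk bound $(n\log n)^{-\beta/(2\beta+1)}$ over Hölder balls. Han et al. (2020), building on Cai and Low (2011), proved it optimal over larger Besov balls. These results concern the total error, so they do not say how far bias can fall if more variance is accepted. Such trade-offs have been determined for linear functionals (Low, 1995), and Derumigny and Schmidt-Hieber (2023) give general tools for lower bounds. We know of no such characterization for the ECE.

An ECE estimator should have (a) *low bias* and (b) *low variance*, and should need (c) *few assumptions on the predictions*. We quantify the conflict among these goals. Our contributions are the following.

1. Under the smoothness assumptions of Zhang et al., we find the optimal bias as a function of the variance, with upper and lower bounds that match up to constants (Theorem 4.1).
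2. We improve their bias rate to the optimal $1/n$ while keeping consistency. We also show that, for $\beta>1$, even their stated rate requires superpolynomial variance, so it cannot hold uniformly for the KDE (Corollary 4.2).
3. For arbitrarily distributed predictions, we identify an additional source of bias and a phase transition at $\beta=(L-1)/2$ (Theorem 4.3).

## 2 Definitions and Desiderata

### 2.1 Calibration Error

Let $L\ge2$ and $d=L-1$. We identify the probability simplex with $\Delta=\{z\in\mathbb R^d:z_l\ge0,\ \sum_{l\le d} z_l\le1\}$ and put $z_L=1-\sum_{l\le d}z_l$. A prediction $Z\in\Delta$ and a one-hot label $Y$ have joint law $P$. The canonical calibration function is $\pi_l(z)=\mathbb P[Y_l=1\mid Z=z]$, and the residual is $r_l(z)=\pi_l(z)-z_l$. From $n$ independent copies of $(Z,Y)$ we wish to estimate
$$\mathrm{ECE}(P)=\sum_{l=1}^L\mathbb E|r_l(Z)|\in[0,2].$$

Fix $\beta>0$ and let $\beta_0=\lceil\beta\rceil-1$. The Hölder norm on $\Delta$ is
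$$\|f\|_\beta=\max_{|s|\le\beta_0}\sup_z|D^sf(z)|+\max_{|s|=\beta_0}\sup_{z\ne z'}\frac{|D^sf(z)-D^sf(z')|}{|z-z'|^{\beta-\beta_0}}.$$

**Definition 2.1 (Models).** Fix $M\ge d!$. The class $\mathcal P_{\rm all}$ contains all laws with $\|r_l\|_\beta\le M$ for every $l$. The subclass $\mathcal P_{\rm sm}$ also requires $Z$ to have a density $p$ with $\|p\|_\beta\le M$.

The class $\mathcal P_{\rm sm}$ is the setting of Zhang et al. It contains the uniform density, and it allows $p$ to vanish.

### 2.2 Bias under a Variance Budget

**Definition 2.2 (Optimal bias).** For a budget $v$, let
$$B_n(v,\mathcal P)=\inf\Big\{\sup_{P\in\mathcal P}|\mathbb E_PT-\mathrm{ECE}(P)|\ :\ \sup_{P\in\mathcal P}\operatorname{Var}_PT\le e^v/n\Big\}.$$
The infimum is over all estimators $T$, possibly randomized. For $v=\infty$ we require only that $T$ be integrable.

Our results are expressed through
$$\bar v=\min\{v,n\},\qquad \psi_n(v)=\frac1{\bar v}\Big(\frac{\bar v}{n}\Big)^{\beta/(2\beta+d)}\ \ge\ \frac1n .$$
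The positive constants $c,C,n_0,v_0$ depend only on $(\beta,L,M)$, and $c,C$ may change between occurrences. We assume $n\ge n_0$ throughout.

## 3 Designing Low-Bias Estimators

We first recall a tool for unbiased estimation (Sec. 3.1). We then construct estimators for smooth densities (Sec. 3.2) and for arbitrary predictions (Sec. 3.3). Each treats one class $l$ at a time and adds the results. Each has an integer order $1\le k\le n$ and uses the bandwidths
$$h=(k/n)^{1/(2\beta+d)},\quad h_j=2^{-j}h,\qquad\text{so that}\quad nh^{2\beta+d}=k,\quad\psi_n(k)=h^\beta/k.\tag{1}$$

### 3.1 Unbiased Estimation from Poisson Samples

A Poisson sample of mean size $m$ consists of $N\sim\mathrm{Poi}(m)$ independent observations. Our estimators use independent Poisson samples of total mean size at most $n/4$, and at most one further observation. We draw the sizes first, and output $0$ if they add up to $n$ or more.

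Let $\phi(z,y)$ be bounded and complex-valued. Let $F(t)=\sum_sa_st^s$ be entire of exponential type, meaning that $|a_s|\le A^{s+1}/s!$ for some $A$. With $\phi_i=\phi(Z_i,Y_i)$ and $U_0=1$, define
$$U(F,\phi)=\sum_{s\ge0}a_sU_s,\qquad U_s=m^{-s}\sum_{i_1,\dots,i_s\text{ distinct}}\phi_{i_1}\cdots\phi_{i_s}.$$
The following is a special case of the Fock space isometry for Poisson processes (see Last and Penrose, 2011).

**Proposition 3.1.** *With $\mu=\mathbb E\phi$ and $\sigma^2=\mathbb E|\phi|^2/m$,*
$$\mathbb E\,U(F,\phi)=F(\mu),\qquad \mathbb E|U(F,\phi)|^2=\sum_{s\ge0}\frac{\sigma^{2s}}{s!}|F^{(s)}(\mu)|^2.$$

*Proof.* See Appendix A.

### 3.2 Reducing Bias by Bandwidth Extrapolation

On $\mathcal P_{\rm sm}$, class $l$ contributes $\int_\Delta|q|$ to the ECE, where $q=r_lp$. Following Lepski et al. (1999), we replace $|t|$ by a Fourier approximation,
$$\Phi(t)=\frac2\pi\int_0^\Omega\frac{1-\cos\omega t}{\omega^2}\,d\omega,\qquad\Omega=\frac{c_0k}{h^\beta}.$$
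The constant $c_0$ is fixed in Appendix B. A single bandwidth $h$ would leave a smoothing bias of order $h^\beta$, so we use all the bandwidths $h_j$ together.

**Step 1 (Kernels on the simplex).** Let $\mathcal K(x,u)$ be the reproducing kernel of the polynomials of degree at most $\beta_0$ in $L^2(\Delta)$. Put
$$K_j(x,z)=h_j^{-d}\,\mathcal K(x,u)\mathbf 1\{u\in\Delta\},\qquad u=x+(z-x)/h_j.$$

**Step 2 (Combining bandwidths).** For complex $w$ with $|w|=\rho:=2^{-d-1}$, put
$$\phi_{x,w}(z,y)=(y_l-z_l)\Big[K_0(x,z)+\sum_{j\ge1}w^j\big(K_j(x,z)-K_{j-1}(x,z)\big)\Big].$$

**Step 3 (Extrapolating to $w=1$).** Using one Poisson sample of mean size $n/4$, output $\int_\Delta T(x)\,dx$, where
$$T(x)=\operatorname{Re}\frac1{2\pi i}\oint_{|w|=\rho}U(\Phi,\phi_{x,w})\sum_{s=0}^kw^{-s-1}\,dw.$$

**Proposition 3.2.** *For $1\le k\le cn$, this estimator has bias at most $C\psi_n(k)$ and variance at most $e^{Ck}/n$ on $\mathcal P_{\rm sm}$.*

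*Proof.* See Appendix B.

**Remark.** Small $|w|$ suppresses the noise of the fine bandwidths, while $w=1$ corresponds to no smoothing. Classical extrapolation of kernel estimators (Schucany and Sommers, 1977) needs an expansion of the bias in powers of $h$. Here Hölder smoothness alone makes the mean analytic in $w$.

### 3.3 Handling Arbitrary Predictions by Amplification

On $\mathcal P_{\rm all}$ there may be no density. We hold out one prediction $x$ and estimate $|r_l(x)|$ from the grid cells of side $h_j$ that contain $x$. Appendix C specifies the three steps in full.

**Step 1 (Amplification).** Fine cells may contain few observations. Signed weights let a cell with expected count $\lambda$ act, in expectation, like a cell with about $\sqrt{u\lambda}$ observations. This multiplies the second moment by at most $Ce^{Cu}$.

**Step 2 (Interpolation).** In each cell we form groups of observations and interpolate their residuals at $x$ with bounded weights.

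**Step 3 (Combining scales).** We write $e^{i\omega r_l(x)}$ approximately as a telescoping product over scales and estimate each factor. We insert the products into the Fourier series of $|t|$.

**Proposition 3.3.** *For $1\le k\le cn$, this estimator has second moment at most $e^{Ck}$ on $\mathcal P_{\rm all}$. For every $\epsilon>0$ its bias is at most*
$$C_\epsilon\big(\psi_n(k)+(nk)^{-\beta/d}+n^{-1+\epsilon}\big).$$
*The last term can be omitted if $\beta\le1$ and $\beta\ne d/2$.*

*Proof.* See Appendix C.

**Remark.** Emulating a larger sample with signed weights is the idea behind data amplification (Orlitsky et al., 2016; Hao et al., 2018), whose analysis also involves Bessel functions. Step 2 uses the barycentric spanners of Awerbuch and Kleinberg (2008). Step 3 is a multiplicative form of multilevel telescoping (Giles, 2008).

## 4 Evaluating the Trade-off

### 4.1 Smooth Prediction Densities

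The estimator of Sec. 3.2 is optimal at every budget above a constant.

**Theorem 4.1 (Optimal bias).** *For every $\beta>0$, $L\ge2$ and $v\in[v_0,\infty]$,*
$$c\,\psi_n(v)\le B_n(v,\mathcal P_{\rm sm})\le C\,\psi_n(v).$$

*Proof.* See Appendix D.

**Corollary 4.2.** *The following hold on $\mathcal P_{\rm sm}$.*

*(a) There is a uniformly consistent randomized estimator with bias $O(1/n)$. No estimator has worst-case bias $o(1/n)$.*

*(b) If $\beta\le1$, bias $O(n^{-\beta/(\beta+L)})$ is attainable with variance $O(1/n)$. For $\beta<1$ a strictly better exponent is attainable at that variance.*

*(c) If $\beta>1$, the least budget that permits worst-case bias $O(n^{-\beta/(\beta+L)})$ is of order*
$$v\asymp n^{\frac{\beta(\beta-1)}{(\beta+L-1)(\beta+L)}}.$$

*Proof.* See Appendix D.

**Comparison with earlier rates.** With a bounded kernel and the stated bandwidth, the KDE of Zhang et al. is bounded by a power of $n$. Its budget is therefore $O(\log n)$. By (c), their bias rate cannot hold uniformly over $\mathcal P_{\rm sm}$ when $\beta>1$. Their proof bounds a mean absolute deviation using the term $1/(nh^L)$, which has the form of a variance and needs a square root. Similarly, (a) shows that the $O(n^{-2})$ bias reported by Popordanoska et al. (2022) for debiased kernel ratios cannot hold uniformly for the ECE itself.

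For $d=1$ and $v\asymp\log n$, our bias is smaller than $(n\log n)^{-\beta/(2\beta+1)}$ by the factor $(\log n)^{1/(2\beta+1)}$. This is compatible with Han et al. (2020), whose lower bound excludes Hölder balls.

**Remark.** The estimator in (a) necessarily has variance $e^{\Omega(n)}$. Small bias and consistency together therefore say little about an estimator unless its variance is also reported.

### 4.2 Arbitrary Prediction Distributions

Predictions often concentrate near the faces of the simplex, so we next drop the assumption of a smooth density.

**Theorem 4.3 (Optimal bias without a density).** *For every $\beta>0$, $L\ge2$, $\epsilon>0$ and $v\in[2\log n,\infty]$,*
$$c\big(\psi_n(v)+(n\bar v)^{-\beta/d}\big)\le B_n(v,\mathcal P_{\rm all})\le C_\epsilon\big(\psi_n(v)+(n\bar v)^{-\beta/d}+n^{-1+\epsilon}\big).$$
*The term $n^{-1+\epsilon}$ can be omitted, so that the bounds match, in each of these cases: (i) $v\le n^{1-\epsilon}$; (ii) $\beta<d/2$; (iii) $L=2$ and $1/2<\beta\le1$.*

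*Proof.* See Appendix E.

For $\beta<d/2$, the new term dominates once $v\ge n^{2\beta^2/(d^2-2\beta^2)}$. Case (iii) shows that for binary Lipschitz problems the optimal bias is of order $1/n$ with no assumption on the predictions. Table 1 summarizes both theorems.

*Table 1: Order of the optimal worst-case bias.*

| Variance allowed | Smooth density | Arbitrary predictions |
|---|---|---|
| $C/n$ | $n^{-\beta/(2\beta+d)}$ | not determined here |
| $e^v/n$ with $2\log n\le v\le n^{1-\epsilon}$ | $\psi_n(v)$ | $\psi_n(v)+(nv)^{-\beta/d}$ |
| unlimited, $\beta<d/2$ | $1/n$ | $n^{-2\beta/d}$ |
| unlimited, $\beta\ge d/2$ | $1/n$ | $n^{-1+o(1)}$ |

## 5 Conclusion

For smooth densities, the optimal bias of ECE estimation falls from $n^{-\beta/(2\beta+d)}$ to $1/n$ as the variance rises from order $1/n$ to $e^{\Theta(n)}$. Every polynomial improvement over the first rate costs superpolynomial variance. Arbitrary predictions add a second obstruction, which changes the exponent exactly when $\beta<d/2$.

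Theorem 4.3 leaves two ranges open: budgets below $2\log n$, and a factor $n^{o(1)}$ at budgets $v\ge n^{1-o(1)}$ outside cases (ii) and (iii). Our estimators also require $\beta$ and $M$ to be known.

## Appendix A. Proof of Proposition 3.1: Poisson Samples

**Moments.** We have $\sum_sU_sa^s/s!=\prod_i(1+a\phi_i/m)$. Also, $\mathbb E\prod_i(1+\chi(Z_i,Y_i))=e^{m\mathbb E\chi}$ for bounded $\chi$. Hence
$$\mathbb E\sum_{s,t}U_s\overline{U_t}\,\frac{a^sb^t}{s!\,t!}=\exp(a\mu+b\bar\mu+ab\sigma^2).$$
Write $(s)_j$ for the falling factorial. Comparing coefficients gives $\mathbb EU_s=\mu^s$ and
$$\mathbb EU_s\overline{U_t}=\sum_j\frac{\sigma^{2j}}{j!}(s)_j(t)_j\,\mu^{s-j}\bar\mu^{t-j}.$$
Multiply by $a_s\bar a_t$ and sum. The interchanges are justified because $\sum_s|a_sU_s|\le A(1+A\|\phi\|_\infty/m)^N$ is square integrable, and the resulting series converge absolutely. ∎

**Return to $n$ observations.** A Poisson variable of mean at most $n/4$ is at least $n$ with probability at most $e^{-n/4}(e/4)^n\le e^{-n/2}$. Let $T$ be an estimator computed from unrestricted Poisson samples, and let $T'$ be $T$ set to zero on this event. Then $|T'|\le|T|$, and
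$$|\mathbb ET'-\mathbb ET|\le e^{-n/4}\|T\|_2,\qquad \operatorname{Var}T'\le\mathbb E(T'-\mathbb ET)^2\le\operatorname{Var}T+e^{-n/2}(\mathbb ET)^2.$$
Both our estimators will satisfy $\|T\|_2\le e^{Ck}$ and $|\mathbb ET|\le C$. For $k\le cn$, both changes are then $O(1/n)$. We may therefore use unrestricted Poisson samples in Appendices B and C.

## Appendix B. Proof of Proposition 3.2: Bandwidth Extrapolation

**Properties of $\Phi$.** For real $t$, the integral defining $\Phi$ equals $|t|$ when extended to infinity. Thus
$$0\le|t|-\Phi(t)\le4/(\pi\Omega).\tag{2}$$
On the real line, $|\Phi'(t)|=\frac2\pi\big|\int_0^{\Omega t}u^{-1}\sin u\,du\big|\le2$. For complex $t$ and $s\ge2$, differentiating under the integral gives $|\Phi^{(s)}(t)|\le\Omega^{s-1}e^{\Omega|\operatorname{Im}t|}$. Integrating $\Phi''$ vertically from the real line handles $s=1$, so
$$|\Phi^{(s)}(t)|\le2\Omega^{s-1}e^{\Omega|\operatorname{Im}t|}\qquad(s\ge1).\tag{3}$$

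**Analyticity in $w$.** By convexity, every $K_j(x,\cdot)$ is supported in $\Delta_x=x+h(\Delta-x)\subset\Delta$. Put
$$q_j(x)=\int K_j(x,z)q(z)\,dz=\int_\Delta\mathcal K(x,u)\,q\big(x+h_j(u-x)\big)\,du.$$
We have $\|q\|_\beta\le C$. Expand $q$ around $x$ to degree $\beta_0$. The reproducing property returns $q(x)$ from the Taylor polynomial, so $|q_j(x)-q(x)|\le Ch_j^\beta$. Consequently
$$Q(w)=q_0(x)+\sum_{j\ge1}w^j\big(q_j(x)-q_{j-1}(x)\big)$$
is analytic for $|w|<2^\beta$ and satisfies $Q(1)=q(x)$. With $R=2^{\beta/2}$, there is a constant $C_0$ such that
$$|Q(w)-q(x)|\le C_0h^\beta\qquad(|w|\le R).$$
Choose $c_0=(\log R)/(2C_0)$. Then $e^{\Omega|\operatorname{Im}t|}\le R^{k/2}$ whenever $|t-q(x)|\le C_0h^\beta$.

**Bias.** On $|w|=\rho$, the series defining $\phi_{x,w}$ converges uniformly and
$$|\phi_{x,w}(z,y)|\le Ch^{-d}\mathbf 1\{z\in\Delta_x\},\qquad\mathbb E\phi_{x,w}=Q(w).$$
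By Proposition 3.1 and Cauchy's formula, $\mathbb ET(x)=\sum_{s\le k}b_s$, where the real numbers $b_s$ are the Taylor coefficients of $\Phi\circ Q$ at zero. The full sum is $\sum_sb_s=\Phi(q(x))$.

By (3), $|\Phi(Q(w))-\Phi(q(x))|\le2C_0h^\beta R^{k/2}$ for $|w|\le R$. Cauchy's estimate then gives $|b_s|\le2C_0h^\beta R^{k/2-s}$ for $s\ge1$. Together with (2),
$$\big|\mathbb ET(x)-|q(x)|\big|\le Ch^\beta R^{-k/2}+C/\Omega\le Ch^\beta/k.$$
Integrating over $x$ and summing over classes proves the bias bound.

**Variance.** Since $p\le M$, the parameter in Proposition 3.1 satisfies $\sigma^2\le C/(nh^d)$. By (1), $\Omega^2\sigma^2\le Ck$. Hence (3) gives
$$\operatorname{Var}U(\Phi,\phi_{x,w})\le4R^k\sum_{s\ge1}\frac{\Omega^{2s-2}\sigma^{2s}}{s!}\le4R^k\sigma^2e^{\Omega^2\sigma^2}\le\frac{e^{Ck}}{nh^d}.$$
By Minkowski's inequality, the contour integral multiplies the standard deviation by at most $\sum_{s\le k}\rho^{-s}\le2\rho^{-k}$. Thus $\operatorname{Var}T(x)\le e^{Ck}/(nh^d)$.

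The variable $T(x)$ depends only on the observations in $\Delta_x$. For $|x-x'|>3h$, the sets $\Delta_x$ and $\Delta_{x'}$ are disjoint, so $T(x)$ and $T(x')$ are independent under Poisson sampling. Integrating the covariances gives $\operatorname{Var}\int_\Delta T(x)\,dx\le e^{Ck}/n$. Summing over classes changes only $C$. ∎

## Appendix C. Proof of Proposition 3.3: Arbitrary Predictions

We prove one lemma for each step and then assemble the estimator. Fix a class $l$ and write $r=r_l$.

### C.1 Amplification

**Lemma C.1.** *For every $u>0$ there are functions $c_m$ on the nonnegative integers, $m\ge0$, with $c_m(N)=0$ for $N<m$ and the following property. If $N\sim\mathrm{Poi}(\lambda)$ with $\lambda>0$, then the numbers $f_m(\lambda)=\mathbb Ec_m(N)$ form a probability distribution in $m$, and*
$$\sum_m\frac{f_m(\lambda)}{(1+m)^2}\le\frac2{u\lambda},\qquad\sum_m\|c_m(N)\|_2\le3e^{15u}.$$

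*Proof.* The Bessel functions satisfy $e^{iy\sin\theta}=\sum_{m\in\mathbb Z}\mathcal J_m(y)e^{im\theta}$ and $\mathcal J_{-m}=(-1)^m\mathcal J_m$. For $m\ge0$, the function $\mathcal J_m$ is entire, has the parity of $m$, and vanishes to order $m$ at zero. Define
$$f_m(\lambda)=\Big(\frac{2(m+1)\mathcal J_{m+1}(y)}{y}\Big)^2,\qquad y^2=u\lambda.$$
This is entire in $\lambda$, nonnegative for $\lambda>0$, and vanishes to order $m$ at zero.

Parseval's identity for the $\theta$-derivative of $e^{iy\sin\theta}$ gives $\sum_mf_m(\lambda)=1$ for $\lambda>0$. For complex $\zeta$ it gives
$$\sum_m|f_m(\zeta)|\le e^{2\sqrt u\,|\operatorname{Im}\sqrt\zeta|}.\tag{4}$$
Parseval's identity for $e^{iy\sin\theta}$ itself gives $\sum_{m\ge1}\mathcal J_m(y)^2\le1/2$ for real $y$. This proves the first inequality of the lemma.

Write $f_m(\lambda)=\sum_{s\ge m}a_{m,s}\lambda^s$ and set $c_m(N)=\sum_sa_{m,s}(N)_s$. Apply Proposition 3.1 with mean size $\lambda$ and $\phi\equiv\lambda$. It gives $\mathbb Ec_m(N)=f_m(\lambda)$ and
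$$\|c_m(N)\|_2\le\sum_{s\ge0}\frac{\lambda^{s/2}}{\sqrt{s!}}|f_m^{(s)}(\lambda)|.$$
For $s\ge1$, apply Cauchy's formula on the circle $|\zeta-\lambda|=e\sqrt{s\lambda}$. There the principal root satisfies $|\sqrt\zeta-\sqrt\lambda|\le|\zeta-\lambda|/\sqrt\lambda=e\sqrt s$. Summing over $m$ and using (4) and $s!\le s^s$, we get
$$\sum_m\|c_m(N)\|_2\le1+\sum_{s\ge1}e^{-s+2e\sqrt{su}}\le1+e^{2e^2u}\sum_{s\ge1}e^{-s/2}\le3e^{15u}.\qquad∎$$

### C.2 Interpolation

Let $D$ be the dimension of the space of polynomials of degree at most $\beta_0$. We say that points $z_1,\dots,z_t$ *span* $x$ if there are weights $\alpha_i$ with $\sum_i|\alpha_i|\le D$ and $\sum_i\alpha_i\Pi(z_i)=\Pi(x)$ for every such polynomial $\Pi$. We always use the admissible weights of least Euclidean norm.

Let $Q$ be a cube of side $b$ with $\mathbb P(Z\in Q)>0$. Draw a prediction $x$ and $N$ further observations independently from $P(\cdot\mid Z\in Q)$, and proceed as follows.

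Read observations until their predictions span $x$, and let $\tau$ be the number read. Cut the remaining observations into consecutive groups of size $\tau$, discarding an incomplete group. Each group that spans $x$ outputs $\xi=\sum_i\alpha_i(Y_{i,l}-Z_{i,l})$. Let $S$ be the number of outputs, with $S=0$ if the whole sample does not span $x$. For the analysis, define $\tau$ on an infinite extension of the sample.

**Lemma C.2.** *Given $(x,\min\{\tau,N+1\},S)$, the outputs are i.i.d., are bounded by $D$, and have mean within $C_1b^\beta$ of $r(x)$. For $0<\gamma<1$,*
$$\mathbb E(1+S)^{-\gamma}\le C_\gamma(1+N)^{-\gamma}.$$
*If $\beta\le1$, this also holds for $\gamma=1$.*

*Proof.* Given $x$, the time $\tau$ is a stopping time. The groups are therefore conditionally i.i.d., and so are the successful groups given their number. Given the predictions in a successful group, its output has mean $\sum_i\alpha_ir(Z_i)$. Taylor expansion at $x$ shows that this is within $C_1b^\beta$ of $r(x)$.

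Next consider any $t+1$ points and their vectors of monomials in $\mathbb R^D$. Among these vectors, choose a basis of their linear span with maximal volume. By Cramer's rule, every other vector has coordinates in $[-1,1]$ in this basis. So at most $D$ of the points fail to be spanned by the others. Exchangeability yields $\mathbb P(\tau>t)\le D/(t+1)$, and hence $\mathbb E\tau^\gamma\le C_\gamma$.

Let $F_x(t)=\mathbb P(\tau\le t\mid x)$. Given $x$ and $\tau\le N$, the count $S$ is binomial with $\lfloor N/\tau\rfloor-1$ trials and success probability $F_x(\tau)$. Thus
$$\mathbb E\big[(1+S)^{-1}\mid x,\tau\big]\le\frac1{\lfloor N/\tau\rfloor F_x(\tau)}\le\frac{2\tau}{(N+1)F_x(\tau)}.\tag{5}$$
The final bound also holds for $\tau>N$.

Since $\mathbb P(F_x(\tau)\le s\mid x)\le s$, we have $\mathbb E[F_x(\tau)^{-\gamma}\mid x]\le1/(1-\gamma)$. Given $x$, the function $\tau^\gamma$ increases in $\tau$ and $F_x(\tau)^{-\gamma}$ decreases. Chebyshev's association inequality therefore gives
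$$\mathbb E\big(\tau/F_x(\tau)\big)^\gamma\le\mathbb E\tau^\gamma/(1-\gamma).$$
Jensen's inequality and (5) finish the proof for $\gamma<1$. If $\beta\le1$, then $\tau=1$ and $F_x(\tau)=1$, so (5) covers $\gamma=1$. ∎

### C.3 Combining scales

**Lemma C.3.** *Let $a\in[-1,1]$ be unknown, and let $\delta_j=2^{-\beta j}\delta_0$ with $\delta_0>0$ known. For $0\le j\le J$, suppose we have $S_j\ge0$ i.i.d. variables bounded by $D$, with mean $a_j$ satisfying $|a_j-a|\le\delta_j$. Suppose these samples are independent. Put*
$$\varepsilon=\frac{\delta_0}k+\delta_J+\frac1{1+S_0}+\sum_{j=0}^J\Big(\frac{\delta_j}{1+S_j}+\frac{2^{-dj}}{\sqrt{k(1+S_j)}}\Big).\tag{6}$$
*There is a randomized estimator $W$ with $\big|\mathbb EW-|a|\big|\le C\varepsilon$ and $\|W\|_2\le e^{Ck}$.*

*Proof.* In this proof let $\Omega=1/(A\varepsilon)$, where $A$ is a large constant. If $\Omega<1$, take $W=0$. Otherwise, (6) gives
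$$\Omega\delta_0\le k,\quad\Omega\delta_J<1,\quad1+S_0\ge A\Omega,\quad1+S_j\ge A\Omega\delta_j,\quad\frac{\Omega^2}{1+S_j}\le4^{dj}k.\tag{7}$$
Let $I$ be the largest $j\ge1$ with $\Omega\delta_j\ge1$, or $0$ if there is none. Then $I\le J$ and $|a_I-a|\le2^\beta/\Omega$. Split each sample into two halves of size $\lfloor S_j/2\rfloor$, and let $1\le\omega\le\Omega$.

**The coarsest scale.** Put $m_0=\lfloor S_0/2\rfloor/8$. For large $A$, we have $m_0\ge(1+S_0)/32\ge D\Omega$. Draw $N\sim\mathrm{Poi}(m_0)$. From the variables $\xi_s$ in the first half of sample $0$, form
$$V_0(\omega)=\mathbf 1\{N\le8m_0\}\prod_{s\le N}(1+i\omega\xi_s/m_0).$$
By (7), $\mathbb E|V_0|^2\le e^{\Omega^2D^2/m_0}\le e^{Ck}$. Since $\mathbb E(1+i\omega a_0/m_0)^N=e^{i\omega a_0}$,
$$|\mathbb EV_0-e^{i\omega a_0}|\le\mathbb E\big[2^N\mathbf 1\{N>8m_0\}\big]\le2^{-8m_0}e^{3m_0}\le e^{-2\Omega}\le(\omega/\Omega)^2.$$

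**The finer scales.** For $1\le j\le I$, put $m_j=\lceil2e(1+2^\beta)\Omega\delta_j\rceil$. Then
$$2^{\beta(I-j)}\le m_j\le Ck2^{-\beta j}.\tag{8}$$
For large $A$, (7) gives $S_{j-1},S_j\ge2m_j$. Form $m_j$ groups of size $\lfloor S_j/(2m_j)\rfloor$ from the first half of sample $j$. Form $m_j$ groups of size $\lfloor S_{j-1}/(2m_j)\rfloor$ from the second half of sample $j-1$. The differences of group means $G_1,\dots,G_{m_j}$ are i.i.d., and
$$\mathbb EG_s=a_j-a_{j-1},\qquad\Omega|\mathbb EG_s|\le\frac{m_j}{2e},\qquad\Omega^2\operatorname{Var}G_s\le Cm_j4^{dj}k.$$
Define
$$V_j(\omega)=\sum_{s=0}^{m_j}\frac{(i\omega)^s}{s!}G_1\cdots G_s.$$
For real $y$, the Taylor remainder of $e^{iy}$ after degree $m$ is at most $(e|y|/(m+1))^{m+1}$. Hence
$$|\mathbb EV_j-e^{i\omega(a_j-a_{j-1})}|\le(\omega/\Omega)^22^{-m_j}.$$
Put $y_j=(1+C4^{dj}k/m_j)^{1/2}$. Then $\Omega\|G_s\|_2\le m_jy_j$, so $\|V_j\|_2\le(ey_j)^{m_j}$. The function $m\mapsto m\log(1+b/m)$ is increasing for $b>0$. Therefore (8) gives $\log\|V_j\|_2\le Ck(1+j)2^{-\beta j}$.

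**The product.** The factors $V_0,\dots,V_I$ are independent, and $\sum_{j=1}^I2^{-m_j}\le C$ by (8). Their product $V(\omega)$ thus satisfies
$$|\mathbb EV(\omega)-e^{i\omega a_I}|\le C(\omega/\Omega)^2,\qquad\|V(\omega)\|_2\le e^{Ck}.$$
The $2\pi$-periodic extension of $|t|$ from $[-\pi,\pi]$ is $1$-Lipschitz and equals $\frac\pi2-\frac4\pi\sum_{\omega=1,3,\dots}\omega^{-2}\cos\omega t$. Take
$$W=\frac\pi2-\frac4\pi\sum_{1\le\omega\le\Omega,\ \omega\text{ odd}}\omega^{-2}\operatorname{Re}V(\omega).$$
The errors in $\mathbb EV(\omega)$, the omitted frequencies and the distance $|a_I-a|$ each contribute at most $C/\Omega$ to the bias. The bound on $\|W\|_2$ follows from Minkowski's inequality. ∎

### C.4 The estimator and its analysis

**Construction.** Let $J\ge0$ be the least integer with $2^{-\beta J}\le1/k$ or $h_J^d\le1/(nk)$. Write $\psi=\psi_n(k)$. Then
$$J\le Ck,\qquad h_J^\beta\le\psi+(nk)^{-\beta/d},\qquad h_J^{-d}\le2^dnk.\tag{9}$$
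For $0\le j\le J$, put $\kappa_j=[(1+j)^{-2}+(1+J-j)^{-2}]/32$, so that $\sum_j\kappa_j\le1/8$.

Hold out one prediction $x$, and let $Q_j$ be the half-open grid cube of side $h_j$ containing it. For each $j$, take two fresh Poisson samples of mean size $\kappa_jn$ and keep the observations in $Q_j$. Given $x$, their counts $N_j',N_j''$ are independent Poisson variables of mean $\lambda_j=\kappa_jn\,\mathbb P(Z\in Q_j)$. This mean is almost surely positive.

For $\mathbf m=(m_0,\dots,m_J)$ with $0\le m_j\le N_j''$, define $W_{\mathbf m}$ as follows. At scale $j$, run the procedure of Lemma C.2 on all $N_j'$ kept observations of the first sample, followed by the first $m_j$ of the second. Then apply Lemma C.3 to the outputs, with $a=r(x)$ and $\delta_j=C_1h_j^\beta$. The estimator is
$$T=\sum_{\mathbf m}W_{\mathbf m}\prod_{j=0}^Jc^{(j)}_{m_j}(N_j''),$$
where $c^{(j)}_m$ and $f^{(j)}_m$ come from Lemma C.1 with $u=\kappa_jk$.

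**Second moment.** Given $x$ and the counts $N_j''\ge m_j$, the law of $W_{\mathbf m}$ does not depend on those counts, and its $L^2$ norm is at most $e^{Ck}$. Minkowski's inequality, applied conditionally on $x$, and (9) give
$$\|T\|_2\le e^{Ck}\prod_{j=0}^J3e^{15\kappa_jk}\le e^{Ck}.$$

**Bias.** For the same reason, $\mathbb ET=\mathbb EW_{\mathbf m}$ in an auxiliary experiment. There, given $x$, the $m_j$ are independent with laws $f^{(j)}_m(\lambda_j)$, and scale $j$ has $N_j=N_j'+m_j$ observations from $P(\cdot\mid Z\in Q_j)$. By Lemma C.3, the bias is at most $C\,\mathbb E\varepsilon$ in this experiment.

At most $Ch_j^{-d}$ grid cubes meet $\Delta$, so $\mathbb E\lambda_j^{-1}\le C/(\kappa_jnh_j^d)$. Using $\mathbb E[(1+N_j')^{-1}\mid x]\le1/\lambda_j$ and Lemma C.1, we obtain
$$\mathbb E(1+N_j)^{-1}\le\frac C{\kappa_jnh_j^d},\qquad\mathbb E(1+N_j)^{-2}\le\frac C{\kappa_j^2nkh_j^d}.$$
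Given $Q_j$, the point $x$ has the law of $Z$ conditioned on $Q_j$ and is independent of $N_j$. Lemma C.2 therefore applies at each scale.

Fix an exponent $\gamma\ne2\beta/d$ allowed by that lemma; the constants below may depend on it. Use the lemma with exponents $1/2$ and $\gamma$, the bound $(1+S_j)^{-1}\le(1+S_j)^{-\gamma}$, and Jensen's inequality. This gives
$$\mathbb E(1+S_0)^{-1}\le C(nh^d)^{-\gamma},$$
$$\sum_j\frac{2^{-dj}}{\sqrt k}\,\mathbb E(1+S_j)^{-1/2}\le\frac C{\sqrt{knh^d}}\sum_j(1+j)2^{-dj/2}\le C\psi,$$
$$\sum_j\delta_j\,\mathbb E(1+S_j)^{-1}\le C(nk)^{-\gamma/2}\sum_j\kappa_j^{-1}h_j^{\beta-\gamma d/2}.$$
If $\beta>\gamma d/2$, use $\kappa_j^{-1}\le32(1+j)^2$ to bound the last line by $C(nk)^{-\gamma/2}$. If $\beta<\gamma d/2$, use $\kappa_j^{-1}\le32(1+J-j)^2$ and (9) to bound it by $C(nk)^{-\beta/d}$. Altogether,
$$\mathbb E\varepsilon\le C\big(\psi+(nk)^{-\beta/d}+(nk)^{-\gamma/2}+(nh^d)^{-\gamma}\big).$$

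By (1), $(nk)^{-1/2}=h^{d/2}\psi$ and $(nh^d)^{-1}=h^\beta\psi$. So each of the last two terms is at most $n^{1-\gamma}h^b\psi$, where $b=\min\{\beta,d/2\}$. If $n^{1-\gamma}h^b\le1$, they are at most $\psi$. This always holds for $\gamma=1$, which is allowed when $\beta\le1$ and $\beta\ne d/2$. Otherwise $h>n^{-(1-\gamma)/b}$, and they are at most
$$\frac{n^{1-\gamma}}{k}=\frac{n^{1-\gamma}}{nh^{2\beta+d}}\le n^{-1+(1-\gamma)(1+(2\beta+d)/b)}.$$
For $\gamma$ close enough to $1$, this is at most $n^{-1+\epsilon}$. Summing over classes completes the proof. ∎

## Appendix D. Proofs of Theorem 4.1 and Corollary 4.2: Smooth Densities

**Upper bound.** Apply Proposition 3.2 with $k=\lfloor c\bar v\rfloor$ for a small constant $c$. Then $k\ge1$ for large $v_0$ and $n_0$, the variance is at most $e^v/n$, and $\psi_n(k)\le C\psi_n(v)$.

For the lower bound, we combine the moment-matching priors of Lepski et al. (1999) and Cai and Low (2011) with derivative bounds in the style of Bhattacharyya (1946). Let $T$ have worst-case bias $B$ and variance at most $V=e^v/n$. Averaging over its randomization preserves its mean and does not increase its variance, so we may take $T$ nonrandomized.

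**A submodel.** Fix a closed cube in the interior of $\Delta$ and split it into $K=b^d$ congruent cubes. Fix a smooth bump with values in $[0,1]$, supported in the interior of the unit cube and equal to $1$ at its centre. Let $g_j$ be its rescaled copy in cube $j$. For $t\in[-1,1]^K$, set
$$r_1=-r_2=\delta\sum_jt_jg_j,\qquad r_l=0\quad(l>2).\tag{10}$$
There is a constant $a_0$ such that $\delta\le a_0b^{-\beta}$ ensures $\|r_l\|_\beta\le M$, and $\pi_l\ge c$ on the fixed cube. With $Z$ uniform on $\Delta$, this defines $P_t\in\mathcal P_{\rm sm}$ with
$$\mathrm{ECE}(P_t)=c_g\,\delta\,\frac1K\sum_j|t_j|,$$
where $c_g>0$ is a constant.

**Derivatives of the mean.** Let $G(t)=\mathbb E_tT$, and let $e_j$ be the $j$th coordinate vector. We have
$$\frac{dP_{t+ue_j}}{dP_t}=1+u\eta_j,\qquad\eta_j(z,y)=\delta g_j(z)\Big(\frac{y_1}{\pi_1(z)}-\frac{y_2}{\pi_2(z)}\Big),$$
where $\pi_1,\pi_2$ are those of $P_t$. Hence
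$$G(t+ue_j)=\sum_{s=0}^nu^sG_{j,s}(t),\qquad G_{j,s}(t)=\mathbb E_t[TH_{j,s}].$$
Here $H_{j,s}$ is the $s$th elementary symmetric polynomial of the $n$ values $\eta_j(Z_i,Y_i)$.

The scores satisfy $\mathbb E_t\eta_j=0$ and $\mathbb E_t\eta_j^2\le C_2\delta^2/K$, and $\eta_j\eta_{j'}=0$ for $j\ne j'$. So for $s\ge1$ the variables $H_{1,s},\dots,H_{K,s}$ are centred and orthogonal. Their second moments are at most $\lambda^s/s!$, where $\lambda=C_2n\delta^2/K$. With suitable signs, the Cauchy–Schwarz inequality gives
$$\sum_j|G_{j,s}(t)|=\operatorname{Cov}_t\Big(T,\sum_j\pm H_{j,s}\Big)\le\sqrt{VK\lambda^s/s!}.\tag{11}$$

**Moment matching.** Bernstein (1914) proved that the uniform distance on $[-1,1]$ from $|u|$ to the polynomials of degree at most $k\ge1$ is at least $c/k$. By Hahn–Banach duality, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $k$ and $\int|u|\,d(\nu_1-\nu_0)\ge c/k$. For $\nu_a=(1-a)\nu_0+a\nu_1$,
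$$\frac{\partial}{\partial a}\int G\,d\nu_a^{\otimes K}=\int\sum_j\sum_{k<s\le n}G_{j,s}(t)\Big[\int(u-t_j)^s\,d(\nu_1-\nu_0)(u)\Big]d\nu_a^{\otimes K}(t).$$
The bracket has modulus at most $2^{s+1}$. Integrate over $a\in[0,1]$, use (11) and $s!\ge(s/e)^s$, and compare $G$ with the ECE. This yields
$$\frac{c\,\delta}k\le2B+2\sqrt{VK}\sum_{k<s\le n}\Big(\frac{4e\lambda}s\Big)^{s/2}.\tag{12}$$

**Choice of parameters.** Take first $k=n$, $b=1$ and $\delta=a_0$. The derivative above vanishes, so $B\ge c/n$ for every integrable $T$. This settles $v\ge n$.

For $v_0\le v<n$, take $k=\lceil v\rceil$, $b=\lceil(n/k)^{1/(2\beta+d)}\rceil$ and $\delta=a_1b^{-\beta}$. Then $\lambda\le C_2a_1^2k$. Choose $a_1\le a_0$ so that $4e\lambda/k\le e^{-2}$, which makes the sum in (12) at most $e^{-k}$. Also $K/n\le C\delta^2$, so the last term of (12) is at most $C\delta e^{v/2-k}\le C\delta e^{-k/2}$. For large $v_0$ this is at most half the left side. Hence $B\ge c\delta/k\ge c\psi_n(v)$. ∎

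**Proof of Corollary 4.2.** For (a), take estimators $T_0$ and $T_1$ attaining the upper bound at $v=v_0$ and $v=n$. The bias and variance of $T_0$ tend to zero uniformly. As in randomized debiasing (Rhee and Glynn, 2015), draw an independent $\chi\sim\mathrm{Bernoulli}(1/n)$ and output $T_0+n\chi(T_1-T_0)$. This has the mean of $T_1$ and equals $T_0$ with probability at least $1-1/n$. Optimality is the case $v=\infty$ of the theorem.

For (b), take $v=v_0$ and note that $2\beta+d\le\beta+L$ exactly when $\beta\le1$, with strict inequality for $\beta<1$. For (c), solve $\psi_n(v)\asymp n^{-\beta/(\beta+L)}$ for $v$. ∎

## Appendix E. Proof of Theorem 4.3: Optimal Bias without a Density

**Upper bound.** Apply Proposition 3.3 with $k=\lfloor c\bar v\rfloor$. For small $c$, the second moment is at most $e^{v/2}\le e^v/n$. In case (i), $\psi_n(v)\ge n^{-1+\epsilon/2}$, so we apply the proposition with $\epsilon/2$. In case (ii), we apply it with $\epsilon=1-2\beta/d$. Case (iii) follows from its last sentence.

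The lower bound $c\psi_n(v)$ follows from $\mathcal P_{\rm sm}\subset\mathcal P_{\rm all}$. It remains to prove the bound $c(n\bar v)^{-\beta/d}$. We use size-biased priors in the manner of Wu and Yang (2019). The weight $e^{-\lambda}$ below makes the probabilities of small counts agree exactly, which is needed when the variance is unrestricted.

Put
$$A=8+2\beta/d,\qquad s=\lceil A\bar v\rceil,\qquad\Lambda=\eta\bar v,\qquad\lambda_*=\frac\Lambda{64s^2},$$
where $\eta\in(0,1]$ is a small absolute constant. Note that $\Lambda\le s/8$.

**An approximation bound.** We claim that no real polynomial $\Pi$ of degree less than $s$ with $\Pi(0)=0$ satisfies $|1-e^{-\lambda}\Pi(\lambda)|\le1/2$ on $[\lambda_*,\Lambda]$.

Suppose one does, and let $E$ be the Taylor polynomial of $e^{-\lambda}$ of degree $s$. On $[0,\Lambda]$,
$$|e^\lambda E(\lambda)-1|\le e^\Lambda\Lambda^{s+1}/(s+1)!\le(e^{9/8}/8)^{s+1}\le1/4.$$
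So $F=E\Pi$ has degree at most $2s$, vanishes at zero, and lies in $[3/8,2]$ on $[\lambda_*,\Lambda]$. Markov's inequality for polynomials states that $\|F'\|_\infty\le2(\deg F)^2\|F\|_\infty/\Lambda$ on $[0,\Lambda]$. It gives $|F|\le\|F\|_\infty/8$ on $[0,\lambda_*]$. Thus $\|F\|_\infty\le2$ and $F(\lambda_*)\le1/4$, a contradiction.

By Hahn–Banach duality, there are nonnegative measures $\nu_0,\nu_1$ on $[\lambda_*,\Lambda]$, with masses $w_0,w_1$, such that
$$w_0+w_1=1,\qquad w_1-w_0\ge\tfrac12,\qquad\int e^{-\lambda}\lambda^{a-1}\,d(\nu_1-\nu_0)=0\quad(2\le a\le s).\tag{13}$$

**Two priors.** For $i\in\{0,1\}$, define a law of a pair $(\lambda,t)$ as the sum of three parts:

- $\lambda$ has measure $(\lambda_*/\lambda)\,\nu_i(d\lambda)$, and $t$ is a uniform sign;
- $\lambda$ has measure $(\lambda_*/\lambda)\,\nu_{1-i}(d\lambda)$, and $t=0$;
- the remaining mass, which does not depend on $i$, sits at $(0,0)$.

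Then $\mathbb E_i\lambda=\lambda_*$ and $\mathbb E_i\lambda|t|=\lambda_*w_i$.

Draw $K=\lceil2n/\lambda_*\rceil\asymp n\bar v$ independent pairs $(\lambda_j,t_j)$. Put $\Gamma=\sum_j\lambda_j$ and $\Gamma_1=\sum_j\lambda_j|t_j|$. Use the residual (10) on $K$ of the $b^d$ cubes, with $b=\lceil K^{1/d}\rceil$ and $\delta=a_0b^{-\beta}\asymp(n\bar v)^{-\beta/d}$. Let $Z$ equal the centre of cube $j$ with probability $\lambda_j/\Gamma$. This defines a random $P\in\mathcal P_{\rm all}$ with
$$\mathrm{ECE}(P)=2\delta\,\Gamma_1/\Gamma.$$
If $\Gamma=0$, let $P$ be any calibrated law and read the ratio as $0$. Draw $N\sim\mathrm{Poi}(\Gamma)$ observations from $P$, and let $\mathcal A=\{n\le N\le3n\}$.

**The calibration errors differ.** Under either prior, $\mathbb E\Gamma\in[2n,2n+1]$. Both $\Gamma$ and $\Gamma_1$ have variance at most $\Lambda\mathbb E\Gamma$, and $\operatorname{Var}N\le(1+\Lambda)\mathbb E\Gamma$. Since $\Lambda\le\eta n$,
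$$\mathbb E_i\Big|\frac{\Gamma_1}\Gamma-w_i\Big|\le\frac{\mathbb E|\Gamma-\mathbb E\Gamma|+\mathbb E_i|\Gamma_1-\mathbb E_i\Gamma_1|}{\mathbb E\Gamma}\le\sqrt{2\eta}.$$
Chebyshev's inequality gives $\mathbb P_i(\mathcal A^c)\le C(\eta+1/n)$ with an absolute constant $C$. For small $\eta$ and large $n$, (13) therefore implies
$$\mathbb E_1[\mathrm{ECE}(P)\mathbf 1_{\mathcal A}]-\mathbb E_0[\mathrm{ECE}(P)\mathbf 1_{\mathcal A}]\ge\delta/2.$$
Let $T$ be a nonrandomized estimator within the budget, with worst-case bias $B$. We may assume $B\le1$. Let $T'$ equal $T$ applied to the first $n$ observations on $\mathcal A$, and $0$ otherwise. Conditioning on $(P,N)$ gives
$$\delta/2\le2B+|\mathbb E_1T'-\mathbb E_0T'|.\tag{14}$$

**The sample laws agree on small counts.** Consider an ordered sample with $a_j$ observations in cube $j$. Its probability under prior $i$ is
$$\frac1{N!}\prod_j\mathbb E_i\big[e^{-\lambda}\lambda^{a_j}\Pi_j(t)\big].$$
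Here $\Pi_j$ is the product of the label probabilities in cube $j$, a polynomial of degree at most $a_j$. The $j$th factors under the two priors differ by
$$\lambda_*\Big[\frac{\Pi_j(1)+\Pi_j(-1)}2-\Pi_j(0)\Big]\int e^{-\lambda}\lambda^{a_j-1}\,d(\nu_1-\nu_0).$$
The bracket vanishes for $a_j\le1$, and the integral vanishes for $2\le a_j\le s$ by (13). So the two sample laws coincide on the event $\mathcal E=\{\max_ja_j\le s\}$.

If $v\ge n$, then $s>3n$ and $\mathcal A\subset\mathcal E$. In this case $\mathbb E_1T'=\mathbb E_0T'$, with no condition on the variance.

If $2\log n\le v<n$, then $\mathbb P_i(\mathcal E^c)\le K(e\Lambda/s)^s\le Cn^2e^{-Av}$, and $\mathbb E_iT'^2\le e^v/n+9\le e^v$. By the Cauchy–Schwarz inequality,
$$|\mathbb E_1T'-\mathbb E_0T'|\le Cn\,e^{-(A-1)v/2}\le Cn^{2-A}\le\delta/4,$$
where the last step uses $\delta\ge cn^{-2\beta/d}$ and $n\ge n_0$.

In both cases, (14) gives $B\ge\delta/8\ge c(n\bar v)^{-\beta/d}$. ∎
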